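# Fast Support Recovery at the Information Threshold in 1-Bit Compressive Sensing with Tree-Correlated Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract:** In 1-bit compressive sensing, correlation between the columns of the measurement matrix is usually treated as an obstacle. We show that a designed correlation lets a fast decoder work with the least number of measurements that any Gaussian design allows. The signal is a unit vector in $\mathbb R^p$ with at most $k$ nonzero entries, each of magnitude at least $\sqrt{\rho/k}$. The rows are drawn from $\mathcal N(0,\Sigma)$, and the signs are affected by Gaussian noise and random flips. We fix $\rho$ and the noise parameters and let $k\to\infty$, $p/k\to\infty$. For an explicit function $I$, the sharp threshold for recovering the support up to $o(k)$ errors is $n^*=k\log(p/k)/I(\rho)$. Below it, no covariance of trace at most $p$ permits reliable recovery. Above it, a randomly permuted tree covariance with unit diagonal permits recovery in $k^2(\log p)^{O(1)}$ operations, given random access to the matrix in factored form. The support is recovered exactly in $(k\log p)^{O(1)}$ operations if $k=p^{o(1)}$, or if $k\le p^{1-\Omega(1)}$ and flips are the only noise. We also prove that, among unit-diagonal covariances, decoding in $o(p)$ operations requires an unbounded spectral norm. For $\Sigma=\mathrm{Id}$ and $k=p^{o(1)}$, we prove a low-degree testing barrier strictly above $n^*$.

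**Keywords:** 1-bit compressive sensing; support recovery; correlated design; sharp threshold

**MSC:** 94A12; 62B10; 68Q25

## 1. Introduction

One-bit compressive sensing [1] keeps only the sign of each linear measurement of a sparse signal. It has two costs: the number of signs that are stored and the work needed to decode them. This paper asks whether the first cost can be brought to its exact minimum while the second stays small.

Plan and Vershynin [2] gave a convex decoder that tolerates noise and sign flips. Huang et al. [3] showed that least squares remains valid when the rows have an unknown covariance $\Sigma$. Jia and Zhu [4] combined least squares with the minimax concave penalty and a data-driven active set method. They state an error bound of order $\sqrt{k\log p/n}$ under null consistency and invertibility conditions, and they compare decoders by exact support recovery and running time. Matsumoto and Mazumdar [5] obtained nearly optimal rates for iterative hard thresholding. Mazumdar and Sangwan [6] found the optimal order of measurements for binary signals. These results do not identify the leading constant, and their decoders read the whole matrix.

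Sharper results come with other restrictions. Scarlett and Cevher [7] expressed the limits of support recovery through conditional mutual information, for independent entries and exhaustive decoders. Takeuchi [8] analyzed message passing with sublinear sparsity and independent entries. For such matrices, efficient decoders are believed to need more measurements than exhaustive search, already in the linear model [9,10]. Joseph and Barron [11] reached the capacity of the Gaussian channel by giving the columns unequal powers. Spatial coupling plays a similar role for other channels [12,13]. These constructions use known amplitudes or a known prior, and their decoding time is at least linear in $p$. The sublinear-time decoders of Nakos [14] and of Li and Mazumdar [15] use structured matrices and do not attain a sharp threshold.

We keep the model of [4], but we choose $\Sigma$. For exactly sparse signals with a lower bound on the nonzero entries, and in the regime of the abstract, we prove the following.

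- No covariance of trace at most $p$ allows reliable recovery up to $o(k)$ errors from $(1-\delta)n^*$ signs (Theorem 1).
- A randomly permuted tree covariance allows it from $(1+\delta)n^*$ signs, in $k^2(\log p)^{O(1)}$ operations on the factored matrix (Theorem 2). The amplitudes are unknown, and only upper bounds on the sparsity, noise level and flip probability are used.
- The same number of signs gives exact recovery in $(k\log p)^{O(1)}$ operations if $k$ is at most a small power of $p$, or if $k\le p^{1-\Omega(1)}$ and flips are the only noise (Theorem 3).

To our knowledge, no polynomial-time decoder was previously known to attain the sharp threshold for this signal class.

Several ingredients are borrowed. Successive decoding with a matched energy profile comes from [11]; we distribute the energy over the digits of an index instead of over the indices. Tree covariances appear in generalized random energy models, where Addario-Berry and Maillard [16] related the covariance profile to algorithmic hardness. Coarse-to-fine search is standard in sketching [17]. Our test statistic is a form of sliced inverse regression [18], and its analysis uses Gaussian conditioning as in [11,19].

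Section 2 introduces the model and the function $I$. Section 3 proves the lower bound and then presents the covariance, the algorithm and their analysis. Section 4 gives theoretical comparisons with well-conditioned designs. Section 5 concludes.

## 2. Preliminaries

The measurements are

$$\mathbf y=\mathbf c\odot\operatorname{sign}(A\mathbf x+\mathbf b).\tag{1}$$

Given $\Sigma$, the rows $A_i$ of $A\in\mathbb R^{n\times p}$ are independent $\mathcal N(0,\Sigma)$ vectors. The entries of $\mathbf b$ are independent $\mathcal N(0,\epsilon^2)$ variables, with $\epsilon\ge0$. The entries of $\mathbf c$ are independent signs, equal to $-1$ with probability $\eta\in[0,1/2)$. The objects $A,\mathbf b,\mathbf c$ are independent. The matrix $\Sigma$ may be random, but it does not depend on $\mathbf x$, and the decoder knows it.

**Definition 1.** *For $\rho\in(0,1]$, let $\mathcal X$ be the set of unit vectors $\mathbf x\in\mathbb R^p$ whose support $\mathcal S$ satisfies $|\mathcal S|\le k$ and $x_j^2\ge\rho/k$ for all $j\in\mathcal S$.*

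Throughout, $\rho,\eta,\epsilon$ are fixed, $k\to\infty$, and $L=\log(p/k)\to\infty$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or spectral norm. "With high probability" means with probability tending to one, uniformly over $\mathcal X$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $h$ for the binary entropy, and $U,U'$ for independent standard normal variables.

Put $\theta=1-2\eta$ and

$$Q(u)=\tfrac12+\theta\left(\Phi(u)-\tfrac12\right),\qquad f(u)=\frac{\theta^2\phi(u)^2}{Q(u)Q(-u)}.$$

For $r\in[0,1]$, let $q_r(y\mid u)$ be the law of $c_1\operatorname{sign}(\sqrt{1-r}\,u+\sqrt r\,U')$. For $r>0$ it equals $Q(yu\sqrt{(1-r)/r})$. Define $H(r)=\mathbb E\,h(q_r(1\mid U))$ and

$$I(t)=H\!\left(\frac{t+\epsilon^2}{1+\epsilon^2}\right)-H\!\left(\frac{\epsilon^2}{1+\epsilon^2}\right),\qquad J(t)=2I'(t),\qquad n^*=\frac{kL}{I(\rho)}.\tag{2}$$

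Thus $I(t)$ is the information that one sign carries about a component of energy $t$ when the rest of the signal is known.

**Lemma 1.**

*(a) Let $0<t\le1$ and $y=c_1\operatorname{sign}(\sqrt{1-t}\,U+\sqrt t\,U'+b_1)$. Then*

$$J(t)=\frac{1}{t+\epsilon^2}\,\mathbb E f\!\left(U\sqrt{\frac{1-t}{t+\epsilon^2}}\right)=\frac1t\,\mathbb E\big[\mathbb E(U'\mid y,U)^2\big].\tag{3}$$

*Moreover, $\mathbb E[yU']=\alpha\sqrt t$ and $J(1)=\alpha^2$, where $\alpha=\theta\sqrt{2/(\pi(1+\epsilon^2))}$.*

*(b) $H$ is continuous, increasing and strictly concave, and $rH'(r)$ is strictly increasing. Hence $J(t)$ decreases and $tJ(t)$ increases. Lowering $\eta$ or $\epsilon$ does not lower $J(t)$.*

*(c) If $y$ has conditional law $q_{r_1}(\cdot\mid U)$, then $-\mathbb E\log q_r(y\mid U)\le H(r)$ for every positive $r\ge r_1$.*

**Proof.** Let $W$ be a Brownian motion. Itô's formula, applied to $h$ and the martingale $Q(W_s/\sqrt{1-s})$, gives

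$$2rH'(r)=\mathbb E f\big(U\sqrt{(1-r)/r}\big).\tag{4}$$

This is the first identity in (3). The rest of (a) follows from Gaussian integration by parts in $U'$.

The function $H$ is continuous by dominated convergence. Let $m(u)=\phi(u)/\Phi(-u)$. Since $1-m'$ is the variance of a truncated normal variable, $m'<1$. Hence the logarithmic derivative of $m(u)m(-u)$, which is $m(u)-m(-u)-2u$, is negative for $u>0$. Now

$$f(u)=\theta^2m(u)m(-u)\,\frac{1-(2\Phi(u)-1)^2}{1-\theta^2(2\Phi(u)-1)^2}.$$

Thus $f$ strictly decreases in $|u|$, and $rH'(r)$ strictly increases by (4).

By (4), $2H'(r)$ is also the Fisher information about $\mu$, at $\mu=0$, in the observations $(W_s)_{s\le1-r}$ and $c_1\operatorname{sign}(W_1+\mu)$. Increasing $r$ discards data, so $H'$ is nonincreasing. It is real analytic on $(0,1)$ and of order $r^{-1/2}$ near zero, so it is strictly decreasing. The last claim of (b) holds because $f$ increases with $\theta$ and $J(t)=2H'\big((t+\epsilon^2)/(1+\epsilon^2)\big)/(1+\epsilon^2)$.

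For (c), passing from $q_r$ to $q_{r_1}$ moves probability to the outcome $y=\operatorname{sign}U$. This outcome has the smaller value of $-\log q_r(y\mid U)$. $\square$

The number $\alpha$ is the scale factor of least squares in [3,4]. Our decoder starts with the information $J(1)=\alpha^2$ and uses the larger values $J(t)$ as the undecoded energy $t$ falls.

## 3. The Active Set Approach with a Tree Covariance

### 3.1. A Lower Bound for Every Covariance

**Theorem 1.** *For each $\delta\in(0,1)$ there is $c>0$ such that the following holds for large $p$. Suppose that $\operatorname{tr}\Sigma\le p$ and $n\le(1-\delta)n^*$. Then for every decoder $\hat{\mathcal S}$ there is $\mathbf x\in\mathcal X$ with*

$$\mathbb P\big(|\hat{\mathcal S}\triangle\mathcal S|>ck\big)\ge c.$$

**Proof.** Define

$$\Delta(s,v,e)=H\!\left(\frac{v+e}{s+v+e}\right)-H\!\left(\frac{e}{s+v+e}\right).$$

This function is invariant under a common scaling of its arguments, and it increases in $v$. It decreases in $s$ because $rH'(r)$ increases, and it decreases in $e$ because $H$ is concave and increasing. Also $\Delta(1-\rho,\rho,\epsilon^2)=I(\rho)$.

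Draw $\mathbf x$ with a uniform support of size $k$ and independent uniform signs. Give $k-1$ entries the magnitude $\sqrt{\rho/k}$. The remaining entry, at a uniformly chosen position in the support, is the *spike*; its square is $1-\rho+\rho/k$. It suffices to bound the average error for each fixed $\Sigma$.

Fix a small $\nu>0$. Let $\Omega$ index the $\lceil(1-\nu)p\rceil$ smallest diagonal entries of $\Sigma$. Put $m=\max_{j\in\Omega}\Sigma_{jj}$ and $m'=p^{-1}\sum_{j\in\Omega}\Sigma_{jj}$, so that $m'\le\min(1,m)$. If $m'=0$, the columns in $\Omega$ vanish and the claim is immediate. Assume $m'>0$.

Write $\mathbf x=\mathbf x^0+\mathbf x^1$, where $\mathbf x^1$ is the part supported in $\Omega$. The spike lies outside $\Omega$ with probability $\nu-o(1)$. Given this, $\mathbb E\langle\mathbf x^1,\Sigma\mathbf x^1\rangle\le\rho m'$. By Markov's inequality, with conditional probability at least $\nu/(1+\nu)-o(1)$,

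$$\langle\mathbf x^1,\Sigma\mathbf x^1\rangle\le(1+\nu)\rho m',\qquad\|\mathbf x^1\|_0\ge(1-2\nu)k.$$

Changing the sign of the spike, or of all of $\mathbf x^1$, preserves the prior and these conditions. At the cost of a factor $4$ in probability, we may therefore also require

$$\langle\mathbf x^0,\Sigma\mathbf x^0\rangle>(1-\rho)m,\qquad\langle\mathbf x^0,\Sigma\mathbf x^1\rangle\ge0.$$

Let $U_i$ be $\langle A_i,\mathbf x^0\rangle$ divided by its standard deviation. Then $\langle A_i,\mathbf x\rangle=\sqrt s\,U_i+\sqrt v\,U_i'$, where $U_i'$ is standard normal and independent of $U_i$, $s\ge(1-\rho)m$, and $v\le(1+\nu)\rho m'$. Consequently,

$$\Delta(s,v,\epsilon^2)\le\Delta\big((1-\rho)m/m',(1+\nu)\rho,\epsilon^2\big)\le I(\rho)+o_\nu(1),\tag{5}$$

where $o_\nu(1)\to0$ as $\nu\to0$.

Partition $[0,1]$ into finitely many intervals on which $H$ varies by at most $\nu$. Restrict further to the most likely interval for $(v+\epsilon^2)/(s+v+\epsilon^2)$, and let $r$ be its right endpoint. The resulting event $\mathcal E$ depends only on $\mathbf x$, and its probability is bounded below in terms of $\nu$.

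Use $\prod_iq_r(y_i\mid U_i)$ as a reference law for $\mathbf y$. By Lemma 1(c) and (5), the mutual information between $\mathbf x$ and $(A,\mathbf y)$, given $\mathbf x^0$ and $\mathcal E$, is at most

$$n\,\mathbb E\left[H(r)-H\!\left(\frac{\epsilon^2}{s+v+\epsilon^2}\right)\,\middle|\,\mathcal E\right]\le n\big(I(\rho)+o_\nu(1)\big).$$

Given $\mathbf x^0$, the support of $\mathbf x^1$ is a uniform subset of $\Omega$ of known size. On $\mathcal E$, a guess with at most $\nu k$ errors has size at most $2k$ and contains at least $(1-3\nu)k$ elements of this subset. A guess independent of $\mathbf x^1$ given $\mathbf x^0$ therefore succeeds, conditionally on $\mathcal E$, with probability at most

$$2^k(2k/|\Omega|)^{(1-3\nu)k}/\mathbb P(\mathcal E)=e^{-(1-3\nu-o(1))kL}.$$

Fano's inequality now gives

$$\mathbb P\big(|\hat{\mathcal S}\triangle\mathcal S|\le\nu k\mid\mathcal E\big)\le\frac{n(I(\rho)+o_\nu(1))+\log2}{(1-3\nu-o(1))kL}.$$

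The right side is at most $1-\delta/2$ for small $\nu$ and large $p$. $\square$

**Remark 1.** Suppose that $\rho<1$ and that a fixed fraction of the diagonal entries exceed the mean diagonal entry by a fixed factor. Then $m/m'$ stays away from $1$ as $\nu\to0$, and (5) gives a threshold strictly above $n^*$. Thus unequal column powers, as used in [11], cannot attain $n^*$ when $\rho<1$.

### 3.2. The Covariance and the Algorithm

Fix $\delta\in(0,1)$ and let $n=\lceil(1+\delta)n^*\rceil$. The design below works for every actual flip probability $\eta_*\le\eta$ and noise level $\epsilon_*\le\epsilon$. If $\epsilon=0$, we design for a small positive noise level and reduce $\delta$; this is possible because $I(\rho)$ is continuous in $\epsilon$. We may therefore assume $\epsilon>0$, so that $J$ is positive and continuous on $[0,1]$.

Take an integer $B$ with

$$L^C\le B\le e^{L/C},\tag{6}$$

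where $C$ is a large constant, and let $R=\lceil L/\log B\rceil$. Form a forest with $R$ levels. Level $1$ has $kB$ nodes, and every node above level $R$ has $B$ children. Assign the indices $1,\dots,p$ to distinct leaves uniformly at random. The *path* of an index consists of its leaf and all ancestors of that leaf.

Define $\rho=\tau_0>\dots>\tau_R=0$ and the level energies $P_\ell$ by

$$I(\tau_\ell)=(1-\ell/R)\,I(\rho),\qquad P_\ell=(\tau_{\ell-1}-\tau_\ell)/\rho.\tag{7}$$

Give each node $v$ an independent standard Gaussian vector $\mathbf g_v\in\mathbb R^n$, and collect these vectors as the columns of $G$. Let $F_{vj}=\sqrt{P_\ell}$ if $v$ is the level-$\ell$ node on the path of $j$, and $F_{vj}=0$ otherwise. The measurement matrix is $A=GF$. Given the assignment, its rows are independent $\mathcal N(0,\Sigma)$ vectors with

$$\Sigma_{ij}=1-\tau_{\ell(i,j)}/\rho,\tag{8}$$

where $\ell(i,j)$ is the number of nodes common to the two paths. In particular, $\Sigma_{jj}=1$.

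The decoder uses constants $\nu,\beta,K,M$ and the threshold $\lambda=\sqrt{2(1+\nu)\log B}$. It divides $\mathbb R$ into *bins*: intervals of length $1/M$ covering $[-M,M]$, and two tails. Put $d_v=\langle\mathbf g_v,\mathbf y\rangle/n$, computed only when needed. A set in a subscript means that all other coordinates are set to zero.

**Algorithm 1** (tree active set method)

1. Set $\mathcal U=\emptyset$.
2. For $s=1,\dots,K$:
   - Let $\mathcal W_s$ be $\mathcal U$ without its nodes in the last $\lceil\beta R\rceil$ levels. Compute $\mathbf u=G\mathbf d_{\mathcal W_s}/\|\mathbf d_{\mathcal W_s}\|$, with $\mathbf u=0$ if the denominator vanishes.
   - Group the measurements by $y_i$ and by the bin of $u_i$. Let $\Pi_s$ be the orthogonal projection onto the vectors that are constant on each group.
   - Test once each node $v\notin\mathcal U$ that lies in level $1$ or whose parent is in $\mathcal U$, including parents added in this round. Add $v$ to $\mathcal U$ if $\|\Pi_s\mathbf g_v\|>\lambda$.
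3. Output the set $\hat{\mathcal S}$ of indices whose leaves are in $\mathcal U$. Output also the unit vector $\hat{\mathbf x}$ supported on $\hat{\mathcal S}$ and proportional to the values $d_v$ at these leaves.

Each test costs $O(n)$ operations.

We now fix the constants. Since $J$ decreases, (7) gives

$$\frac{2I(\rho)}{RJ(\tau_\ell)}\le\rho P_\ell\le\frac{2I(\rho)}{RJ(1)}.\tag{9}$$

Hence $c_1/R\le P_\ell\le c_2/R$ for positive constants $c_1,c_2$. Put $\kappa=1+\delta/2$, and choose $\nu\in(0,1/4)$ and $t_*\in(0,1)$ with

$$(1+\delta)(1-\nu)(1-2\nu)>\kappa(1+\nu)^4,\qquad\kappa J(t_*)\ge J(0).\tag{10}$$

Then choose $\beta>0$ and $K$ with

$$2c_2\beta\le(1-1/\kappa)t_*/4,\qquad\kappa^{1-K}\le t_*/4.\tag{11}$$

The constant $M$ is chosen in Lemma 4. Finally, take $C>2/\nu^2$ so large that $R\ge C$ implies $\beta R\ge1$ and

$$L/R\ge(1-\nu)\log B,\qquad J(\tau_\ell)\le(1+\nu)J(\tau_{\ell-1})\quad(1\le\ell\le R).\tag{12}$$

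All these constants depend only on $\delta,\rho,\eta,\epsilon$.

### 3.3. Analysis of Algorithm 1

Fix $\mathbf x\in\mathcal X$ and put $\mathbf w=F\mathbf x$, so that $A\mathbf x=G\mathbf w$. Let $\mathcal T$ be the union of the paths of the indices in $\mathcal S$. Nodes outside $\mathcal T$ are called *false*. Note that $|\mathcal T|\le kR=o(n)$.

Call $j\in\mathcal S$ *isolated* if its path meets no other path in $\mathcal T$. Two given paths meet with probability at most $1/(kB)$, so $j$ is isolated with probability at least $1-1/B$. If $\mathbf x'$ is the non-isolated part of $\mathbf x$, then

$$\mathbb E\|\mathbf x'\|^2\le\frac1B,\qquad\mathbb E\|F\mathbf x'\|^2\le\frac1B+\frac{\|\mathbf x\|_1^2}{kB}\le\frac2B.\tag{13}$$

Thus $\|\mathbf w\|\to1$ in probability. We condition on a typical assignment and normalize $\mathbf w$ to unit length. This changes its entries and $\epsilon_*$ by a factor $1+o(1)$.

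Let $\mathbf w^s=\mathbf w-\mathbf w_{\mathcal W_s}$ and $t_s=\|\mathbf w^s\|^2$. The last $\lceil\beta R\rceil$ levels never enter $\mathcal W_s$, so

$$t_s\ge t_0:=c_1\beta/2.\tag{14}$$

The first lemma handles the reuse of the same data in all rounds. Let $D=4M^2+4$, which bounds the rank of each $\Pi_s$.

**Lemma 2.** *On an enlarged probability space there are independent variables $\chi_v\ge0$, with $\chi_v^2$ chi-squared on $KD$ degrees of freedom, and vectors $\mathbf m_s$ such that, for all $s\le K$ and $v\notin\mathcal W_s$,*

$$\|\Pi_s\mathbf g_v-w_v\mathbf m_s\|\le\chi_v,\qquad\Big\|\mathbf m_s-\frac{\Pi_sG\mathbf w^s}{t_s}\Big\|^2\le\frac1{t_s}\sum_{v'\in\mathcal T}\chi_{v'}^2.\tag{15}$$

**Proof.** Let $E_s$ be the orthogonal projection onto the node vectors that vanish on $\mathcal W_s$ and are orthogonal to $\mathbf w$. The ranges of the $E_s$ decrease with $s$. In round $s$, choose $D$ new orthonormal vectors in $\mathbb R^n$, orthogonal to the earlier ones, so that the span of $\mathbf o_1,\dots,\mathbf o_{sD}$ contains the range of $\Pi_s$.

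Before round $s$, reveal $\mathbf b$, $\mathbf c$, $G(\mathrm{Id}-E_s)$, and $G^t\mathbf o_i$ for $i\le(s-1)D$. These data determine $\mathbf y$, $\Pi_s$ and the new vectors $\mathbf o_i$. Revealing $G^t\mathbf o_i$ for the new indices then determines $\mathcal W_{s+1}$.

At each step we reveal linear functionals of $G$ chosen from the past. By induction, the unrevealed orthogonal component of $G$ is standard Gaussian given the past. In particular, the new vectors $E_sG^t\mathbf o_i$ are independent and standard Gaussian on the range of $E_s$. Complete each of them by an independent standard Gaussian vector on the orthogonal complement, and call the result $\boldsymbol\gamma_i$. The vectors $\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_{KD}$ are then independent and standard Gaussian. Set $\chi_v^2=\sum_i\gamma_i(v)^2$.

Let $\Gamma_s=\sum_{i\le sD}\mathbf o_i\boldsymbol\gamma_i^t$. Because the ranges are nested, $\Pi_sGE_s=\Pi_s\Gamma_sE_s$. For $v\notin\mathcal W_s$, the coordinate vector $\mathbf e_v$ satisfies $E_s\mathbf e_v=\mathbf e_v-w_v\mathbf w^s/t_s$. Therefore

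$$\Pi_s\mathbf g_v=w_v\mathbf m_s+\Pi_s\Gamma_s\mathbf e_v,\qquad\mathbf m_s:=\Pi_s(G-\Gamma_s)\mathbf w^s/t_s.$$

Both bounds follow from $\|\Gamma_s\mathbf e_v\|\le\chi_v$ and the Cauchy–Schwarz inequality. $\square$

Call $j\in\mathcal S$ *good* if it is isolated and $\chi_v<\nu\lambda$ along its path. Let $\mathcal Z$ be the set of false nodes $v$ such that $v$ and all its false ancestors have $\chi>\lambda$. Since $w_v=0$ at false nodes, (15) shows that $\mathcal U\subseteq\mathcal T\cup\mathcal Z$ at all times. Write $\alpha_*\ge\alpha$ for the value of $\alpha$ at the actual noise parameters.

**Lemma 3.** *The following hold with high probability.*

*(a) All but $o(k)$ indices of $\mathcal S$ are good. The other indices and their paths carry $o(1)$ of $\|\mathbf x\|^2$ and of $\|\mathbf w\|^2$.*

*(b) $|\mathcal Z|\le\sum_{v\in\mathcal Z}\chi_v^2=o(k)$ and $\sum_{v\in\mathcal T}\chi_v^2=O(kR)$.*

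*(c) The columns of $G$ indexed by $\mathcal T\cup\mathcal Z$ form a matrix of norm $O(\sqrt n)$.*

*(d) There is $\alpha_n=\alpha_*+o(1)$ such that $|d_v-\alpha_nw_v|\le\chi_v/\sqrt n$ for every node $v$.*

*If $B\ge(kL)^C$, then with high probability every index of $\mathcal S$ is good and $\mathcal Z=\emptyset$.*

**Proof.** Since $KD$ is constant, for large $B$ we have

$$\mathbb P(\chi_v\ge\nu\lambda)\le B^{-\nu^2},\qquad\mathbb P(\chi_v>\lambda)\le\mathbb E[\chi_v^2;\chi_v>\lambda]\le B^{-1-\nu/2}.$$

An index fails to be good with probability at most $1/B+RB^{-\nu^2}$. This tends to zero because $R\le L\le B^{1/C}$. Markov's inequality and (13) give (a).

At most $2kRB$ false nodes have no false ancestor. Summing over their subtrees gives

$$\mathbb E\sum_{v\in\mathcal Z}\chi_v^2\le2kR\sum_{i\ge1}B^iB^{-i(1+\nu/2)}\le4kRB^{-\nu/2}=o(k).$$

Together with the law of large numbers, this proves (b). If $B\ge(kL)^C$, both this expectation and the expected number of indices that are not good tend to zero. This proves the last assertion.

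The set $\mathcal T\cup\mathcal Z$ is closed under taking ancestors and has at most $2kR$ nodes. A breadth-first search describes such a set of size $m$ by choosing $m$ of at most $(k+m)B$ examined nodes. So there are at most $e^k(eB)^m=e^{O(n)}$ such sets. A Gaussian $n\times m$ matrix has norm above $\sqrt n+\sqrt m+z$ with probability at most $e^{-z^2/2}$. A union bound proves (c).

For (d), use (15) with $s=1$. Here $\mathcal W_1=\emptyset$, $\Pi_1\mathbf y=\mathbf y$ and $\|\mathbf y\|=\sqrt n$. Take $\alpha_n=\langle\mathbf y,\mathbf m_1\rangle/n$, which equals $\langle\mathbf y,G\mathbf w\rangle/n+o(1)=\alpha_*+o(1)$. $\square$

The next lemma shows that grouping the measurements extracts nearly all of the information $J(t_s)$.

**Lemma 4.** *If $M$ is a sufficiently large constant, then with high probability $\|\mathbf m_s\|^2\ge(1-2\nu)nJ(t_s)$ for all $s\le K$.*

**Proof.** Consider the scalar model of Lemma 1(a) with parameters $(t,\eta_*,\epsilon_*)\in[t_0,1]\times[0,\eta]\times[0,\epsilon]$. We claim that a finite family of functions $\psi$ suffices to achieve, at every such point,

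$$\frac{\mathbb E[\psi(y,U)U']}{\sqrt{\mathbb E\,\psi(y,U)^2}}>\sqrt{(1-\nu)\,tJ(t)}.\tag{16}$$

For $t\ge1-c_0$, with $c_0>0$ small, take $\psi=y$ and use $J(1)=\alpha^2$. At any other point, approximate $\mathbb E(U'\mid y,U)$ in mean square by a function that is Lipschitz and compactly supported in $U$. Lemma 1(a,b) then gives (16). Both sides of (16) are continuous in the parameters, so compactness proves the claim. It also shows that the left side can be kept a fixed margin above the right, with denominators bounded away from zero.

For each $\psi$ in the family, the averages

$$\frac1n\sum_i\psi(y_i,(G\mathbf e)_i)\,(G\mathbf e')_i,\qquad\frac1n\sum_i\psi(y_i,(G\mathbf e)_i)^2$$

are within $o(1)$ of their means, uniformly over unit vectors $\mathbf e,\mathbf e'$ supported on $\mathcal T$. Indeed, the summands are sub-Gaussian, a net of any fixed mesh has $e^{O(kR)}=e^{o(n)}$ points, and the averages are Lipschitz in $(\mathbf e,\mathbf e')$ by Lemma 3(c).

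Take $\mathbf e'=\mathbf w^s/\sqrt{t_s}$. If $t_s\ge1-c_0$, let $\hat{\boldsymbol\psi}=\mathbf y$. Otherwise take $\mathbf e=\mathbf w_{\mathcal W_s}/\sqrt{1-t_s}$, so that $\mathbf w=\sqrt{1-t_s}\,\mathbf e+\sqrt{t_s}\,\mathbf e'$ with $\mathbf e\perp\mathbf e'$. By Lemma 3(b,d), $\|\mathbf d_{\mathcal W_s}-\alpha_n\mathbf w_{\mathcal W_s}\|=o(1)$. Lemma 3(c) then gives $\|\mathbf u-G\mathbf e\|=o(\sqrt n)$.

In this second case, choose $\psi$ satisfying (16) at $t_s$, and let $\hat\psi_i$ be its value at $y_i$ and a fixed point of the bin of $u_i$. Once $[-M,M]$ contains the support of $\psi$, the vector $\hat{\boldsymbol\psi}$ is within $(O(1/M)+o(1))\sqrt n$ of $(\psi(y_i,(G\mathbf e)_i))_i$.

In both cases $\hat{\boldsymbol\psi}$ lies in the range of $\Pi_s$. Hence

$$\|\Pi_sG\mathbf e'\|\ge\frac{\langle\hat{\boldsymbol\psi},G\mathbf e'\rangle}{\|\hat{\boldsymbol\psi}\|}\ge\sqrt n\left(\sqrt{(1-\nu)t_sJ(t_s)}-O(1/M)-o(1)\right).$$

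Divide by $\sqrt{t_s}$ and apply (14), (15) and Lemma 3(b). $\square$

**Theorem 2.** *Fix $\delta\in(0,1)$, let $n=\lceil(1+\delta)n^*\rceil$, and use the design of Section 3.2 with any $B$ satisfying (6). For each $\mathbf x\in\mathcal X$, $\eta_*\le\eta$ and $\epsilon_*\le\epsilon$, with high probability over the design and the noise,*

$$|\hat{\mathcal S}\triangle\mathcal S|=o(k),\qquad\|\hat{\mathbf x}-\mathbf x\|=o(1).$$

*On the same event, Algorithm 1 uses $O(nkRB)$ operations, given random access to $G$ and the leaf labels. For $B=\lceil L^C\rceil$ this is $k^2L^{O(1)}$, with an exponent depending on $\delta,\rho,\eta,\epsilon$.*

**Proof.** Let $j$ be good and put $a_j=kx_j^2/\rho\ge1$. Its node $v$ at level $\ell$ has $w_v^2=(1+o(1))a_j\rho P_\ell/k$. Lemma 4, together with (9), (10) and (12), gives

$$w_v^2\|\mathbf m_s\|^2\ge(1+\nu)^2\lambda^2\,\frac{\kappa a_jJ(t_s)}{J(\tau_{\ell-1})}.$$

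Since $\chi_v<\nu\lambda$, (15) shows that $v$ passes its test in round $s$ whenever

$$\kappa a_jJ(t_s)\ge J(\tau_{\ell-1}).\tag{17}$$

Suppose that, after round $s$, the first node of this path outside $\mathcal U$ is at level $\ell$. It was tested and rejected in round $s$, so (17) fails. As $J$ decreases and $\kappa a_j>1$, this forces $\tau_{\ell-1}<t_s$. As $tJ(t)$ increases, the energy left on the path is

$$x_j^2\sum_{\ell'\ge\ell}P_{\ell'}=\frac{a_j\tau_{\ell-1}}k\le\frac{\tau_{\ell-1}J(\tau_{\ell-1})}{\kappa kJ(t_s)}\le\frac{t_s}{\kappa k}.\tag{18}$$

This bound does not depend on the amplitude, which is why one covariance serves all of $\mathcal X$.

Sum (18) over at most $k$ good paths. The last $\lceil\beta R\rceil$ levels add at most $2c_2\beta$, and the other paths add $o(1)$. Thus

$$t_{s+1}\le t_s/\kappa+2c_2\beta+o(1).$$

By (11), $t_K\le t_*$. By (10), condition (17) then holds at every level in round $K$. So $\hat{\mathcal S}$ contains all good indices. Every index in $\hat{\mathcal S}\setminus\mathcal S$ has its leaf in $\mathcal Z$. Lemma 3(a,b) gives $|\hat{\mathcal S}\triangle\mathcal S|=o(k)$ and $\|\mathbf x-\mathbf x_{\hat{\mathcal S}}\|=o(1)$.

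At the leaf $v$ of any index $j$ we have $(F\mathbf x)_v=\sqrt{P_R}\,x_j$. The sum of $\chi_v^2$ over the leaves in $\mathcal T\cup\mathcal Z$ is $O(k)$. By Lemma 3(d), the vector of values $d_v/(\alpha_n\sqrt{P_R})$ therefore differs from $\mathbf x_{\hat{\mathcal S}}$ by $O(kR/n)+o(1)=o(1)$ in squared norm. This proves the claim about $\hat{\mathbf x}$.

Finally, $|\mathcal U|\le2kR$, so each round makes $O(kRB)$ tests. $\square$

**Theorem 3.** *Fix $\delta\in(0,1)$. There is $c=c(\delta,\rho,\eta,\epsilon)>0$ with the following property. Suppose that either*

*(i) $k\le p^c$, or*

*(ii) $\epsilon=0$ and $k\le p^{1-\gamma}$ for a fixed $\gamma>0$.*

*Then there are a tree design with $n=\lceil(1+\delta)n^*\rceil$ rows and a decoder that, for each $\mathbf x\in\mathcal X$, return $\mathcal S$ exactly with high probability. With access as in Theorem 2, the decoder uses $(k\log p)^{O(1)}$ operations.*

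**Proof.** For small $c$, the choice $B=\lceil(kL)^C\rceil$ satisfies (6) in case (i). By the last assertion of Lemma 3, the proof of Theorem 2 then gives $\hat{\mathcal S}=\mathcal S$.

In case (ii) we may assume $k>p^c$. Build the design for $\delta/2$ with $B=\lfloor e^{L/C}\rfloor$, so that $R$ is bounded. Run Algorithm 1 on the first $\lceil(1+\delta/2)n^*\rceil$ rows. There remain $n'\asymp k\log p$ unused rows.

Put $\hat{\mathbf w}=\mathbf d_{\mathcal U}$ and $\mathbf e=\hat{\mathbf w}/\|\hat{\mathbf w}\|$. All good paths lie in $\mathcal U$, and $\max_v\chi_v=O(\sqrt{\log p})$ with high probability. Lemma 3 therefore gives

$$\|\hat{\mathbf w}-\alpha_*\mathbf w\|=o(1),\qquad|e_v|=O(|w_v|+k^{-1/2})\quad\text{for all }v.\tag{19}$$

For a small constant $\sigma>0$, form the following sum over the unused rows $G_i$:

$$\tilde{\mathbf w}=\hat{\mathbf w}+\frac1{n'}\sum_iy_i\,\mathbf 1\{|\langle G_i,\mathbf e\rangle|\le\sigma\}\,\big(G_i-\langle G_i,\mathbf e\rangle\mathbf e\big).$$

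Condition on the first stage, and write $\mathbf w=\cos\vartheta\,\mathbf e+\sin\vartheta\,\mathbf e'$ with $\mathbf e'\perp\mathbf e$ a unit vector and $\vartheta=o(1)$. Each summand has mean

$$2(1-2\eta_*)\,\mathbf e'\int_{-\sigma}^{\sigma}\phi(u)\phi(u\cot\vartheta)\,du=(\alpha_*+o(1))\sin\vartheta\;\mathbf e'.$$

Hence $\mathbb E\tilde{\mathbf w}=(\alpha_*+o(1))\mathbf w+o(1)\,\mathbf e$. By (19), $\mathbb E\tilde w_v=(\alpha_*+o(1))w_v+o(k^{-1/2})$ uniformly in $v$.

The $m$-th absolute moment of each coordinate of a summand is at most $\sigma\,\mathbb E|U|^m$. By Bernstein's inequality and a union bound, with high probability all $p$ assigned leaves satisfy

$$|\tilde w_v-\mathbb E\tilde w_v|=O\big(\sqrt{\sigma\log p/n'}+\log p/n'\big)=O\big(\sqrt{\sigma/k}+1/k\big).$$

Leaves of $\mathcal S$ have $|w_v|\ge(1-o(1))\sqrt{\rho P_R/k}$, and other leaves have $w_v=0$. Since $P_R$ is bounded below, a small $\sigma$ makes thresholding $|\tilde w_v|$ at $\frac12\|\hat{\mathbf w}\|\sqrt{\rho P_R/k}$ return $\mathcal S$. The total cost is $O(np)=k^{O(1)}$. $\square$

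**Remark 2.** If only $A$ and the assignment are stored, the decoder can first draw $G$ from its Gaussian conditional law given $A$. This preserves the joint law of $(G,\mathbf y)$. Theorems 2 and 3 then hold with running time polynomial in $p$.

**Remark 3.** For $\epsilon=0$ and $\rho=1$, we have $I(1)=\log2-h(\eta)$, the capacity of the binary symmetric channel. In this case even adaptive measurements cannot improve on $n^*$. Without flips, $n^*=k\log_2(p/k)$ is the counting bound.

Table 1 compares the results. There $\varepsilon$ denotes a target $\ell_2$ error, and noise parameters are fixed.

**Table 1.** Measurements and decoding cost for Gaussian rows.

| Reference | Covariance | Guarantee | Measurements | Decoding |
|---|---|---|---|---|
| [3,4] | General, with invertibility conditions | $\ell_2$ error $\varepsilon$ | $O(k\log p/\varepsilon^2)$ | Reads all of $A$ |
| [6] | Identity | Exact, binary signals | $O(k\log p)$ | Reads all of $A$ |
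| Theorem 1 | Any with trace at most $p$ | $o(k)$ errors on $\mathcal X$ | At least $(1-o(1))n^*$ | Any |
| Theorem 2 | Tree, designed | $o(k)$ errors on $\mathcal X$ | $(1+\delta)n^*$ | $k^2(\log p)^{O(1)}$ |
| Theorem 3 | Tree, designed | Exact on $\mathcal X$, cases (i), (ii) | $(1+\delta)n^*$ | $(k\log p)^{O(1)}$ |

## 4. Comparisons with Well-Conditioned Designs

### 4.1. Fast Decoding Requires Strong Correlation

The test covariances $\Sigma_{ij}=\mu^{|i-j|}$ of [4] have norm at most $(1+\mu)/(1-\mu)$. The next result shows that no such design admits a decoder with $o(p)$ operations, however many measurements are taken.

**Theorem 4.** *Let $A=GF$, where $G$ is standard Gaussian and $F$ is any fixed matrix with unit columns, and put $\Sigma=F^tF$. Suppose that a decoder knows $F$ and $\mathbf y$ and makes at most $N$ adaptive queries, each returning a linear functional of one row of $G$. Let $\mathbf x$ have a uniform support of size $k$ and independent uniform entries $\pm k^{-1/2}$ on it. If $N\|\Sigma\|\le p/200$, then for large $p$,*

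$$\mathbb P\big(|\hat{\mathcal S}\triangle\mathcal S|>k/2\big)\ge1/200.$$

**Proof.** We may assume that the queries in each row are orthonormal. Let $\mathbb P_0$ be the law under which $\mathbf x$, $G$ and a uniform sign vector $\mathbf y$ are independent. Let $D_i$ be the projection onto the span of the queries in row $i$. Put

$$V=\|F\mathbf x\|^2,\qquad e_i=\|D_iF\mathbf x\|^2,\qquad u_i=\langle D_iG_i,F\mathbf x\rangle.$$

Since $\mathbb E\,\mathbf x\mathbf x^t=\mathrm{Id}/p$, both $\mathbb E_0\sum_ie_i$ and $\mathbb E_0\sum_iu_i^2$ are at most $N\|\Sigma\|/p$. Also $\mathbb EV=1$ and $\mathbb EV^2\le3$, so $\mathbb P(V\ge1/2)\ge1/12$ by the Paley–Zygmund inequality. Under $\mathbb P_0$ the decoder fails with probability $1-o(1)$. Hence the event

$$\mathcal E=\Big\{V\ge\tfrac12,\ \sum_ie_i\le\tfrac14,\ \sum_iu_i^2\le1,\ |\hat{\mathcal S}\triangle\mathcal S|>k/2\Big\}$$

has $\mathbb P_0(\mathcal E)\ge1/20$. It is invariant under $\mathbf x\mapsto-\mathbf x$.

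Integrate out the unqueried components of $G$. On $\mathcal E$, the likelihood ratio of the decoder's observations is

$$\Lambda_{\mathbf x}=\prod_i2Q(y_iz_i),\qquad z_i=\frac{u_i}{\sqrt{V-e_i+\epsilon^2}}.$$

Comparing a square with its circumscribed disc gives $(2\Phi(z)-1)^2\le1-e^{-z^2}$, so $4Q(z)Q(-z)\ge e^{-z^2}$. Thus $(\Lambda_{\mathbf x}+\Lambda_{-\mathbf x})/2\ge(\Lambda_{\mathbf x}\Lambda_{-\mathbf x})^{1/2}\ge e^{-2}$ on $\mathcal E$. The failure probability is at least $e^{-2}/20>1/200$. $\square$

### 4.2. A Low-Degree Barrier for the Identity Covariance

Let $\Sigma=\mathrm{Id}$ and put

$$n_0=\frac{2kL}{\rho J(\rho)}.$$

By strict concavity, $n_0/n^*=I(\rho)/(\rho I'(\rho))>1$. For $\rho=1$ and no noise, this ratio is $\pi\log2\approx2.18$.

Consider the following testing problem. Under $\mathbb P_1$, the data follow (1), where $x_1=\sqrt{1-\rho+\rho/k}$ and $x_j=\sqrt{\rho/k}$ on a uniform $(k-1)$-subset $S$ of $\{2,\dots,p\}$. Under $\mathbb P_0$, columns $2,\dots,p$ are then replaced by fresh Gaussian columns. The proof below follows the conditional low-degree method that Bandeira et al. [10] used for linear regression.

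**Theorem 5.** *Fix $\delta\in(0,1)$. If $k=p^{o(1)}$ and $n\le(1-\delta)n_0$, then uniformly over polynomials $g(A,\mathbf y)$ of degree at most $k$,*

$$|\mathbb E_1g-\mathbb E_0g|\le o(1)\big(\sqrt{\operatorname{Var}_0g}+\sqrt{\operatorname{Var}_1g}\big).$$

**Proof.** Given $S$ and $T\subseteq S$, let $\Lambda_T$ be the likelihood ratio of $\mathbf y$, the first column and the columns in $T$. Put $z=|T|\rho/k$ and $\sigma^2=\rho-\rho/k+\epsilon^2$. For small $z$, $\Lambda_T$ is a product of $n$ independent copies of

$$\ell=\frac{Q\big(y(u+\sqrt z\,\xi)/\sqrt{\sigma^2-z}\big)}{Q(yu/\sigma)},$$

where $u=x_1A_{i1}$ and, under $\mathbb P_0$, $\xi$ is standard normal and independent of $(y,u)$.

Since $|(\log Q)'(v)|=O(1+|v|)$, we have $|\log\ell|=O(\sqrt z\,(1+u^2+\xi^2))$. Hence $\mathbb E_0|\ell-1|^3=O(z^{3/2})$. By dominated convergence and (3), $\mathbb E_0(\ell-1)^2/z\to J(\rho)$ as $z\to0$ and $k\to\infty$. Taylor's formula with $\gamma=\delta/4$ then gives

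$$\mathbb E_0\,\ell^{1+\gamma}\le1+\tfrac12\gamma(1+\gamma)zJ(\rho)+o(z).$$

So there is a constant $\mu>0$ such that $\mathbb E_1[\Lambda_T^\gamma\mid S]\le p^{\gamma(1-2\delta/3)|T|}$ whenever $|T|\le\mu k$.

Let $\mathcal G_S$ be the event that $\Lambda_T\le p^{(1-\delta/2)|T|}$ for all $T\subseteq S$ with $|T|\le\mu k$. By Markov's inequality, it fails under $\mathbb P_1$ with probability at most $\sum_{m\ge1}k^mp^{-\gamma\delta m/6}=o(1)$.

Expand $\Lambda_S\mathbf 1_{\mathcal G_S}$ in orthonormal Hermite polynomials of columns $2,\dots,p$, with coefficients depending on $\mathbf y$ and the first column. Let $Y_S$ be the part of degree at most $k$. Only polynomials in the columns of $T=S\cap S'$ contribute to $\mathbb E_0[Y_SY_{S'}]$, and by symmetry their coefficients in $Y_S$ and $Y_{S'}$ agree.

If $|T|\le\mu k$, the conditional expectation of $\Lambda_S\mathbf 1_{\mathcal G_S}$ given $\mathbf y$, the first column and the columns in $T$ is at most $\min(\Lambda_T,p^{(1-\delta/2)|T|})$. Therefore $\mathbb E_0[Y_SY_{S'}]\le p^{(1-\delta/2)|T|}$.

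For arbitrary $T$, each coefficient has mean square at most $1$. This follows from Jensen's inequality, because $A$ is standard Gaussian under $\mathbb P_1$ as well. Therefore $\mathbb E_0[Y_SY_{S'}]\le(nk+1)^k=p^{o(k)}$.

For independent $S,S'$ we have $\mathbb P(|T|\ge m)\le(k^2/(p-1))^m$. Thus $Y=\mathbb E_SY_S$ satisfies

$$\mathbb E_0Y^2\le\sum_{m\ge0}\left(\frac{k^2p^{1-\delta/2}}{p-1}\right)^m+\left(\frac{k^2}{p-1}\right)^{\mu k}p^{o(k)}=1+o(1).$$

Since $\mathbb E_0Y=1-o(1)$, we get $\mathbb E_0(Y-1)^2=o(1)$. Assume without loss of generality that $\mathbb E_0g=0$. Then

$$|\mathbb E_1[g\mathbf 1_{\mathcal G_S}]|=|\mathbb E_0[g(Y-1)]|\le o(1)\sqrt{\operatorname{Var}_0g}.$$

By Cauchy–Schwarz, $\mathbb E_1[g\mathbf 1_{\mathcal G_S}]$ differs from $\mathbb P_1(\mathcal G_S)\,\mathbb E_1g$ by at most $o(1)\sqrt{\operatorname{Var}_1g}$. The claim follows. $\square$

**Remark 4.** Theorem 5 concerns a restricted class of tests. It is evidence, and not a proof, that efficient decoders for $\Sigma=\mathrm{Id}$ need about $n_0$ measurements. Theorems 1–4 do not depend on any hardness assumption.

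## 5. Conclusions

For exactly sparse unit signals with nonzero entries of magnitude at least $\sqrt{\rho/k}$, the best Gaussian design of trace at most $p$ needs $(1+o(1))k\log(p/k)/I(\rho)$ signs to recover the support up to $o(k)$ errors. A randomly permuted tree covariance comes within any fixed factor $1+\delta$ of this number, with decoding cost polynomial in $k$ and $\log p$. By Theorem 4, strong correlation is necessary for decoding in $o(p)$ operations.

The results are asymptotic, and the covariance must be chosen by the designer. We have not determined the threshold for exact recovery when $\epsilon>0$ and $k$ is a large power of $p$. Signals with arbitrarily small nonzero entries are also not covered.
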